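# ANALYSIS OF PATTERN SEARCHES WITH RANDOM MESH COARSENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet and Dennis showed that a bounded run of generalized pattern search has a limit point at which the Clarke derivative of a locally Lipschitz objective is nonnegative in the directions polled. We determine when a smaller derivative can take its place if the bounded coarsening factor is replaced by independent copies of a random factor $\tau^w$, where $1/\tau$ is the refinement factor. For convergent runs with fixed poll directions, the Michel–Penot derivative is almost surely guaranteed to be nonnegative if and only if $\liminf_j\tau^jP(w\ge j)>0$. The same condition decides whether differentiability at the limit, rather than strict differentiability, forces a zero gradient. Among laws for which $\tau^jP(w\ge j)$ has a finite or infinite limit, the upper Dini derivative is obtained if and only if $w$ has infinite mean. If polling is complete and $\inf_j\tau^jP(w=j)>0$, the positive results hold at every limit of a refining subsequence of a bounded run. For $\tau=2$, a critical rule is to keep doubling the mesh size as long as a fair coin shows heads.

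**Key words.** pattern search, mesh coarsening, nonsmooth optimization, Michel–Penot derivative, Dini derivative, linear constraints

**AMS subject classifications.** 90C56, 90C30, 49J52, 65K05

## 1. Introduction.

The convergence theory of generalized pattern search (GPS) began with Torczon [13] for smooth unconstrained problems, and Lewis and Torczon [10] carried it over to linear constraints. Audet and Dennis [4] removed the global smoothness hypothesis. Their main result, [4, Theorem 3.7], concerns a limit $\hat x$ of iterates at which the poll fails on ever finer meshes. If $f$ is Lipschitz near $\hat x$, then the Clarke derivative $f^\circ(\hat x;d)$ is nonnegative for each direction $d$ in which $f$ was evaluated at infinitely many of these polls. Our aim is to replace $f^\circ$ by a smaller derivative and to find exactly what this demands of the mesh update.

As in [4], the problem is

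$$\min_{x\in\Omega}f(x),\qquad f:\mathbb R^n\to\mathbb R\cup\{\infty\},\qquad \Omega=\{x:\ell\le Ax\le u\}.\tag{1.1}$$

The Clarke derivative can be positive in a direction of descent, even at a point of differentiability. For this reason the zero gradient result of [4] assumes strict differentiability, and Audet [1] showed that GPS can indeed converge to a point with a nonzero gradient. Later analyses enlarged the set of directions [5], admitted discontinuous objectives [14], and dispensed with the mesh [6]. For a general Lipschitz function, their conclusions are still expressed through Clarke's derivative.

Stronger conclusions are known for methods with an additional exploration step. Audet, Bouchet, and Bourdin [2, 3] sample a ball of fixed radius about the incumbent, and in [3] they obtain local minimizers under a piecewise continuity assumption. Greenstein and Hallak [9] add a random trial step of fixed distribution and obtain directional stationarity for directionally differentiable Lipschitz functions. These trial steps do not shrink as the iterates converge. The results below neither imply those theorems nor follow from them. They concern what the poll itself can certify.

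We keep the directions, the SEARCH, the POLL, and the simple decrease test of GPS, and change only the mesh update. A failed poll divides the mesh size by $\tau$. A successful poll multiplies it by $\tau^w$, where $w\ge0$ is a random integer, while in [4] this exponent must be bounded. Put

$$\lambda=\liminf_{j\to\infty}\tau^jP(w\ge j).\tag{1.2}$$

Suppose that the problem is unconstrained, the poll directions are fixed, and the iterates converge to a point near which $f$ is Lipschitz. We prove the following.

- If $\lambda>0$, the Michel–Penot derivative at the limit is almost surely nonnegative in every poll direction. For each law with $\lambda=0$ this can fail, and the limit can have a nonzero gradient.
- If $\lambda=\infty$ and $Ew=\infty$, the conclusion holds for the upper Dini derivative. For each law with $Ew<\infty$ this can fail, with a piecewise linear objective and a suitable SEARCH.

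In particular, no bounded law permits the improvement. Convergence of the iterates can be replaced by boundedness when polling is complete and $\inf_j\tau^jP(w=j)>0$.

The geometric law $P(w\ge j)=\tau^{-j}$ lies on the first threshold. For $\tau=2$ its mean is 1, the exponent of the customary doubling rule. With this law the mesh size almost surely tends to zero whenever the iterates trace a path of finite length.

The proof finds polls whose distance to $\hat x$ is at most a constant times their mesh size. The difficulty is that $\hat x$ depends on all future random draws. We overcome it with a supermartingale suggested by the problem of covering a line with random intervals, studied by Shepp [12]. Heavy-tailed steps are a familiar device for escaping local minima in evolutionary computation [16], and random poll directions are analyzed in [8]. We know of no earlier result that relates the law of the coarsening factor to the optimality conditions at the limit.

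Section 2 states the algorithm. Section 3 gives the assumptions, the behavior of the mesh, the main theorem with two examples showing its sharpness, and the consequences for unconstrained and linearly constrained problems. Section 4 lists what remains open.

## 2. GPS algorithms with random coarsening.

Let $f_\Omega$ equal $f$ on $\Omega$ and $\infty$ elsewhere. Fix a rational $\tau>1$ and $\Delta_0>0$. All mesh sizes belong to $\mathcal T=\{\Delta_0\tau^r:r\in\mathbb Z\}$.

Let $D$ be a finite positive spanning set contained in $G\mathbb Q^n$, where $G$ is a nonsingular real matrix. We use a norm in which $\|d\|\le1$ for all $d\in D$. Viewing $D$ as a matrix, the mesh and the poll set at iteration $k$ are

$$M_k=\{x_k+\Delta_kDz:z\in\mathbb Z_+^{|D|}\},\qquad P_k=\{x_k+\Delta_kd:d\in D_k\},$$

where $D_k\subseteq D$ is a positive spanning set. Let $w_0,w_1,\dots$ be independent copies of a random variable $w$ with values in $\mathbb Z_+=\{0,1,\dots\}$.

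**GPS WITH RANDOM COARSENING.** Given $x_0$, do the following for $k=0,1,\dots$.

- SEARCH *and* POLL. Evaluate $f_\Omega$ at finitely many freely chosen points of $M_k$ and at the points of $P_k$. The evaluations may be stopped once a value below $f(x_k)$ has been found.
- *Refinement.* If no such value is found, call $x_k$ a *mesh local optimizer*, and set $x_{k+1}=x_k$, $b_k=0$, and $\Delta_{k+1}=\Delta_k/\tau$.
- *Coarsening.* Otherwise call the iteration *improving*, let $x_{k+1}$ be a best point evaluated, and set

$$b_k=\min\{t\in\mathcal T:\ t\ge\Delta_k,\ t\ge\|x_{k+1}-x_k\|\},\qquad \Delta_{k+1}=\tau^{w_k}b_k.\tag{2.1}$$

If $x_{k+1}$ is an improving poll point, then $b_k=\Delta_k$. The general formula accounts for long SEARCH steps, and it ensures that $\|x_{k+1}-x_k\|\le b_k\le\Delta_{k+1}$ for every $k$. An iteration is *complete* if $f_\Omega$ is evaluated on all of $P_k$. This is always so at a mesh local optimizer.

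The SEARCH points, the sets $D_k$, and the order of evaluation may be random and may depend on the past. Let $\mathcal F_k$ be the $\sigma$-field of everything up to and including the choice of $x_{k+1}$. Thus $w_0,\dots,w_{k-1}$ and $b_k$ are $\mathcal F_k$-measurable, and we require $w_k$ to be independent of $\mathcal F_k$.

In Theorem 3.13 only, $D$ is replaced at iteration $k$ by a set $D(\Delta_k)$. Each $D(t)$ is a finite positive spanning subset of $G\mathbb Q^n$ in the unit ball, and $D(t)=D(\Delta_0)$ for $t\ge\Delta_0$. The proofs through Theorem 3.7 cover this case as well.

## 3. Convergence analysis.

The main result is Theorem 3.7, and Proposition 3.3 is the central step in its proof. Examples 3.8 and 3.9 supply the converses collected in Corollary 3.11.

### 3.1. Assumptions and generalized derivatives.

The first three assumptions are those of [4]. Each result names the ones it uses.

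**A1:** $f_\Omega(x_0)<\infty$.

**A2:** The matrix $A$ has rational entries.

**A3:** The sequence $\{x_k\}$ is almost surely bounded.

**A4:** The number $\lambda$ in (1.2) is positive, possibly infinite.

**A5:** Every iteration is complete, and $\inf_{j\ge0}\tau^jP(w=j)>0$.

Write $\xi=\tau^w$. Under A4 there is a constant $c\in(0,1]$ such that

$$P(\xi\ge s)\ge c/s\qquad\text{for all real }s\ge1.\tag{3.1}$$

If $\lambda=\infty$, then $sP(\xi\ge s)\to\infty$ as $s\to\infty$. We put

$$\gamma=0\ \text{ if }\lambda=\infty\text{ and }Ew=\infty,\qquad \gamma=8/c\ \text{ otherwise}.\tag{3.2}$$

Following [4], a *refining subsequence* is a subsequence of mesh local optimizers along which $\Delta_k\to0$. We call $\hat x$ an *admissible limit* of a run in either of two cases:

- the whole sequence $\{x_k\}$ converges to $\hat x$;
- A5 holds and $\hat x$ is the limit of a refining subsequence.

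For $f$ Lipschitz near $x$, the upper Dini, Michel–Penot [11], and Clarke [7] derivatives are

$$f^+(x;d)=\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}t,$$

$$f^\diamond(x;d)=\sup_{v\in\mathbb R^n}\limsup_{t\downarrow0}\frac{f(x+tv+td)-f(x+tv)}t,$$

$$f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}t.$$

Each is Lipschitz and positively homogeneous in $d$, and $f^+\le f^\diamond\le f^\circ$. Both inequalities can be strict. For $f(x)=x+2x^2\sin(1/x)$ we have $f^\diamond(0;-1)=-1$ and $f^\circ(0;-1)=1$. For $f(x)=-|x|$ we have $f^+(0;1)=-1$ and $f^\diamond(0;1)=1$. At any point of differentiability, $f^\diamond(x;d)=\nabla f(x)^Td$.

We use two facts from probability [15, Chapters 11 and 12]. A nonnegative supermartingale converges almost surely to a finite limit. If $E_k\in\mathcal F_{k+1}$, then almost surely infinitely many $E_k$ occur if and only if $\sum_kP(E_k\mid\mathcal F_k)=\infty$. The latter is Lévy's form of the Borel–Cantelli lemma.

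### 3.2. Mesh refinement and coarsening.

We first check that the lattice argument of [13] and [4, Proposition 3.4] survives unbounded coarsening.

**LEMMA 3.1.** *Under A1, every bounded run satisfies $\liminf_k\Delta_k=0$. For every $k$ and every $t\in\mathcal T$ with $t\le\Delta_k$, there is a mesh local optimizer $x_i$ with $i\ge k$ and $\Delta_i=t$. In particular, the run has a convergent refining subsequence.*

*Proof.* The integer combinations of finitely many vectors of $G\mathbb Q^n$ form a discrete group. So an improving step with $\Delta_k\ge\Delta_0$ has length at least a fixed multiple of $\Delta_k$. Since the run is bounded, the mesh sizes of its improving iterations are bounded above.

Suppose that $\inf_k\Delta_k>0$. The improving iterations then use finitely many mesh sizes. As $\tau$ is rational, all iterates lie in one translate of a discrete group, and so they take finitely many values. Strict decrease allows only finitely many improving iterations. Hence $\Delta_k\to0$, a contradiction.

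For the second claim, take the first $i\ge k$ with $\Delta_{i+1}<t$. Then $\Delta_i\ge t$, so iteration $i$ is a refinement and $\Delta_i=t$. Letting $t\to0$ and using boundedness gives the last claim. ∎

Thus an admissible limit almost surely exists under A1, A3, and A5. We now treat separately the runs with $\Delta_k\to0$ and those with $\limsup_k\Delta_k>0$.

**LEMMA 3.2.** *Under A1, A3, and A4, almost surely $\Delta_k\to0$ implies $\sum_kb_k<\infty$. If also $\sup_j\tau^jP(w\ge j)<\infty$, the converse implication holds almost surely.*

*Proof.* For $t\in\mathcal T$, let $E_k(t)$ be the event that iteration $k$ is improving and $\Delta_{k+1}\ge t$. By (2.1) and (3.1),

$$P(E_k(t)\mid\mathcal F_k)\ge c\min\{1,b_k/t\}.$$

If $\Delta_k\to0$, only finitely many $E_k(t)$ occur, and Lévy's lemma gives $\sum_kb_k<\infty$.

Under the additional hypothesis, the conditional probability is at most a constant times $b_k/t$. If $\sum_kb_k<\infty$, then for each $t$ only finitely many $E_k(t)$ occur. By Lemma 3.1 the mesh size later falls below $t$, and it cannot return to $t$ or above. ∎

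For a fixed set $D$, the number $b_k$ lies between $\|x_{k+1}-x_k\|$ and a constant multiple of it. So for the law $P(w\ge j)=\tau^{-j}$, almost surely $\Delta_k\to0$ exactly when $\sum_k\|x_{k+1}-x_k\|<\infty$.

The tail sum $S_k=\sum_{i\ge k}b_i$ bounds the distance still to be traveled. The next result shows that the mesh size cannot remain small in comparison with it.

**PROPOSITION 3.3.** *Under A1, A3, and A4, almost surely $\Delta_k\to0$ implies $\liminf_kS_k/\Delta_k\le\gamma$.*

*Proof.* Call $C>0$ *suitable* if there is a $\beta\in(0,1]$ such that

$$E\big[\max\{1-a,\ Ca\xi\}^{-\beta}\big]\le1\qquad\text{for all }a>0.\tag{3.3}$$

Put $\rho(a)=P(Ca\xi\ge2)$. If $a\le1/2$ and $\rho(a)\ge4a$, then $(1-a)^{-1}\le1+2a$, and so

$$E\big[\max\{1-a,Ca\xi\}^{-1}\big]\le\frac{\rho(a)}2+(1-\rho(a))(1+2a)\le1-\frac{\rho(a)}2+2a\le1.$$

By Jensen's inequality, such an $a$ satisfies the inequality in (3.3) for every $\beta\in(0,1]$.

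The value $C=8/c$ is suitable. Indeed, for $a\le1/C$, (3.1) gives $\rho(a)\ge cCa/2=4a$. For $a>1/C$, the maximum in (3.3) exceeds 1.

If $\lambda=\infty$ and $Ew=\infty$, every $C>0$ is suitable. In this case $\rho(a)/a\to\infty$ as $a\downarrow0$, so there is an $a_0\in(0,1/2]$ with $\rho(a)\ge4a$ for all $a\le a_0$. Since $E\log\xi=\infty$, we can choose $J$ so that $Y=Ca_0\min\{\xi,J\}$ satisfies $E\log Y>0$. The variable $\log Y$ is bounded, so $\beta\mapsto EY^{-\beta}$ has value 1 and a negative derivative at 0. Choose $\beta\in(0,1]$ with $EY^{-\beta}\le1$. For $a>a_0$ the maximum in (3.3) is at least $Y$, and (3.3) follows.

Now fix a suitable $C$ and an index $N$, and define

$$Z_N=C\Delta_N,\qquad Z_{k+1}=\max\{Z_k-b_k,\ C\Delta_{k+1}\}\quad(k\ge N).$$

The variable $Z_k$ is $\mathcal F_k$-measurable, and $Z_k\ge C\Delta_k\ge C\Delta_0\tau^{-k}$. At a refinement, $Z_{k+1}=Z_k$. At an improving iteration,

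$$Z_{k+1}=Z_k\max\{1-a,\ Ca\tau^{w_k}\},\qquad a=b_k/Z_k,$$

where $a$ is $\mathcal F_k$-measurable and $w_k$ is independent of $\mathcal F_k$. By (3.3), $\{Z_k^{-\beta}\}_{k\ge N}$ is a nonnegative supermartingale. Therefore $P(Z_k\to0)=0$.

Consider the event that $C\Delta_k\le S_k<\infty$ for all $k\ge N$. On this event, induction with $S_{k+1}=S_k-b_k$ gives $Z_k\le S_k$ for all $k\ge N$, so that $Z_k\to0$. The event is therefore null, and so is its union over $N$.

Together with Lemma 3.2, this shows that almost surely $\Delta_k\to0$ implies $\liminf_kS_k/\Delta_k\le C$. Take $C=8/c$, or take $C=1,1/2,1/3,\dots$ when $\gamma=0$. ∎

When the mesh size does not tend to zero, every sufficiently small mesh size is used arbitrarily close to $\hat x$. The use of Borel–Cantelli near limit points resembles that in [9], but here the probabilities need not be bounded away from zero.

**LEMMA 3.4.** *Under A1 and A3, the following holds almost surely. If $\hat x$ is an admissible limit and $t\in\mathcal T$ satisfies $t<\limsup_k\Delta_k$, then each neighborhood of $\hat x$ contains $x_k$ for infinitely many complete iterations with $\Delta_k=t$.*

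*Proof.* If $x_k\to\hat x$, this follows from Lemma 3.1. So assume A5.

For $t\in\mathcal T$ and an open ball $B$ with rational center and radius, let $E_l$ be the event that iteration $l$ is improving, $x_{l+1}\in B$, and $\Delta_{l+1}=t$. Let

$$H=\{l:x_{l+1}\in B,\ b_l\le t\}.$$

The event $\{l\in H\}$ lies in $\mathcal F_l$. On it, A5 gives $P(E_l\mid\mathcal F_l)\ge c'b_l/t$, where $c'=\inf_j\tau^jP(w=j)$. There are countably many pairs $(t,B)$. Hence, outside one null set, $\sum_{l\in H}b_l=\infty$ implies that infinitely many $E_l$ occur.

Fix a run outside this set, a refining subsequence $\{x_k\}_{k\in K}$ with limit $\hat x$, a size $t<\limsup_k\Delta_k$, and a rational ball $B$ containing $\hat x$. There is a $\delta>0$ such that, for large $k\in K$, we have $\Delta_k<t$ and $x_k$ is at distance at least $\delta$ from the complement of $B$. For these $k$, let $i(k)$ be the last index $i<k$ with $\Delta_i\ge t$. Then $i(k)\to\infty$. Also $\Delta_{i(k)}=t$, because the next mesh size is below $t$.

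If $x_{i(k)}\in B$ for infinitely many $k\in K$, we are done. Otherwise, for large $k\in K$, let $h$ be the last index in $[i(k),k)$ with $x_h\notin B$. For $h\le l<k$ we have $x_{l+1}\in B$ and $b_l\le\Delta_{l+1}<t$, so $l\in H$. Thus

$$\sum_{l\in H,\ l\ge i(k)}b_l\ \ge\ \|x_k-x_h\|\ \ge\ \delta.$$

The tails of $\sum_{l\in H}b_l$ do not tend to zero, so the series diverges and infinitely many $E_l$ occur. Each is followed by a complete iteration with center in $B$ and mesh size $t$. ∎

### 3.3. Main convergence result.

Along a refining subsequence, $\|x_k-\hat x\|$ may be much larger than $\Delta_k$, and this is why Clarke's derivative appears in [4]. We ask instead that $(x_k,\Delta_k)$ approach $(\hat x,0)$ inside a cone.

**DEFINITION 3.5.** *A subsequence $\{x_k\}_{k\in K}$ is* nontangential *at $\hat x$ if its iterations are complete and, along $K$,*

$$\Delta_k\to0,\qquad \|x_k-\hat x\|=O(\Delta_k),\qquad f(x_k)-f(x_{k+1})=o(\Delta_k).$$

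*Its* aperture *is $\limsup_{k\in K}\|x_k-\hat x\|/\Delta_k$.*

Since $x_{k+1}$ is at least as good as every point evaluated, such a subsequence satisfies

$$f_\Omega(x_k+\Delta_kd)\ge f(x_{k+1})=f(x_k)-o(\Delta_k)\qquad(k\in K,\ d\in D_k).\tag{3.4}$$

**THEOREM 3.6.** *Under A1, A3, and A4, the following holds almost surely. For each admissible limit $\hat x$ at which $f$ is lower semicontinuous, there are sizes $t_m\downarrow0$ in $\mathcal T$ with this property: for every $j\in\mathbb Z_+$, some subsequence with mesh sizes $\tau^{-j}t_m$, $m=1,2,\dots$, is nontangential at $\hat x$ with aperture at most $\tau^j\gamma$.*

*Proof.* Suppose first that $\Delta_k\to0$. By Lemma 3.2 the iterates converge, necessarily to $\hat x$. Proposition 3.3 gives indices $k_m\to\infty$ such that $t_m=\Delta_{k_m}$ decreases strictly and $\limsup_mS_{k_m}/t_m\le\gamma$. By Lemma 3.1 there is a mesh local optimizer $x_k$ with $k\ge k_m$ and $\Delta_k=\tau^{-j}t_m$. It satisfies $f(x_{k+1})=f(x_k)$ and $\|x_k-\hat x\|\le S_{k_m}$, as required.

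Suppose next that $\limsup_k\Delta_k>0$. Lower semicontinuity at the limit point $\hat x$ bounds the nonincreasing sequence $\{f(x_k)\}$ from below, so $f(x_k)-f(x_{k+1})\to0$. Take any strictly decreasing $t_m\to0$ in $\mathcal T$ with $t_1<\limsup_k\Delta_k$. By Lemma 3.4, for each $m$ there is a complete iteration $k\ge m$ with

$$\Delta_k=\tau^{-j}t_m,\qquad \|x_k-\hat x\|\le\Delta_k/m,\qquad f(x_k)-f(x_{k+1})\le\Delta_k/m.$$

These iterations form a nontangential subsequence of aperture zero. ∎

**THEOREM 3.7.** *Under A1, A3, and A4, the following holds almost surely. Let $\hat x$ be the limit of the iterates or, if A5 holds, the limit of any refining subsequence, and let $f$ be Lipschitz near $\hat x$. Then there is a subsequence, nontangential at $\hat x$, such that*

$$f^\diamond(\hat x;d)\ge0$$

*for every direction $d$ that gives a feasible poll point at infinitely many of its iterations. If $\lambda=\infty$ and $Ew=\infty$, then $f^+(\hat x;d)\ge0$ for all these directions.*

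*Proof.* Take the subsequence of Theorem 3.6 with $j=0$. Keep only the iterations at which $d\in D_k$ and $x_k+\Delta_kd\in\Omega$. After a further extraction, $(x_k-\hat x)/\Delta_k$ converges to a vector $v$ whose norm is at most the aperture. Since $x_k=\hat x+\Delta_kv+o(\Delta_k)$, the Lipschitz condition and (3.4) give

$$f(\hat x+\Delta_kv+\Delta_kd)-f(\hat x+\Delta_kv)=f(x_k+\Delta_kd)-f(x_k)+o(\Delta_k)\ge-o(\Delta_k).$$

Dividing by $\Delta_k$ shows that $f^\diamond(\hat x;d)\ge0$. If $\lambda=\infty$ and $Ew=\infty$, the aperture is zero. Then $v=0$, and the same inequality gives $f^+(\hat x;d)\ge0$. ∎

The first example shows that A4 cannot be weakened. It applies in particular to every bounded $w$, the case in which a nonzero gradient was first exhibited in [1].

*Example* 3.8. Let $\lambda=0$ and $\epsilon>0$. Take $\Omega=\mathbb R^2$ with the $\ell_1$ norm, $D_k=D=\{\pm e_1,\pm e_2\}$, and an empty SEARCH. Polling may be complete or not. We construct $f$, Lipschitz near 0 and differentiable at 0 with $\nabla f(0)=(1,1)^T$, such that $P(x_k\to0)\ge1-\epsilon$.

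*The path.* For $i\ge1$ put $\alpha_i=2^{-i-2}$. Since $\lambda=0$, there are integers $1\le j_1<j_2<\cdots$ with

$$\sum_i2\tau^{j_i+1}P(w\ge j_i)/\alpha_i\le\epsilon.\tag{3.5}$$

Let $h_i$ be the power of $\tau$ with $\alpha_i^2/\tau<\tau^{j_i}h_i\le\alpha_i^2$, and let $N_i=\lceil\alpha_i/(2h_i)\rceil$. The $h_i$ decrease, and $\alpha_i\le2N_ih_i\le2\alpha_i$.

Define a staircase $z_0,z_1,\dots$ starting at $z_0=(\sum_iN_ih_i)(1,1)^T$. Its $i$th stage repeats the pair of steps $-h_ie_1,-h_ie_2$ exactly $N_i$ times. Then $z_p\to0$. Put

$$g(x)=(1,1)x,\qquad \nu(x)=(-1,1)x,\qquad g_p=g(z_p),\qquad \eta_p=\|z_{p+1}-z_p\|.$$

The numbers $g_p$ decrease strictly from $g_0\le1/2$, and $g_p\ge\alpha_i$ at all points of stage $i$, including the last. Moreover, $\nu(z_q)\in[0,\eta_p]$ for all $q\ge p$.

*The function.* Let $F_p=g_p-g_p^2$ and $L=1+\tau/(\tau-1)$. Set $f=\infty$ outside $[-1,1]^2$, which ensures A3. On that square set

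$$f(x)=\min\Big\{g(x),\ \inf_q\big(F_q+L\|x-z_q\|\big)\Big\},$$

an $L$-Lipschitz function. For $q>p$ we have $0<F_p-F_q\le g_p-g_q\le\|z_p-z_q\|$. Hence $f(z_p)=F_p$, and these values decrease strictly.

Since $L\ge2$, the $q$th term of the infimum is at least $g(x)-g_q^2+\|x-z_q\|$. If this is below $g(x)$, then $\|x-z_q\|<g_q^2\le g_q/2$, and so $g_q\le2\|x\|$. Thus

$$g(x)-4\|x\|^2\le f(x)\le g(x)$$

on the square, and $\nabla f(0)=(1,1)^T$.

*The polls.* Let $\Delta$ be a power of $\tau$ in $[\eta_p,g_p^2]$, and let $y=z_p+\Delta d\ne z_{p+1}$ with $d\in D$. We claim that $f(y)\ge F_p$. We have $g(y)\ge g_p-\Delta\ge F_p$, and the terms of the infimum with $q\le p$ are at least $F_p$. For $q>p$,

$$\|y-z_q\|\ge(1-1/\tau)\Delta.\tag{3.6}$$

To see this, suppose first that $\Delta\ge\tau\eta_p$. Then $\nu(y)$ is at distance at least $\Delta-\eta_p$ from $[0,\eta_p]$, which gives (3.6). If $\Delta=\eta_p$, then either $g(y)=g_p+\Delta$ or $\nu(y)\in\{-\eta_p,2\eta_p\}$, and in both cases $\|y-z_q\|\ge\Delta$. Now (3.6) yields

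$$F_p-F_q\le g_p-g_q\le\Delta+\|y-z_q\|\le L\|y-z_q\|,$$

which proves the claim.

*The run.* Start at $z_0$ with $\Delta_0=h_1$. If the algorithm is at $z_p$ with mesh size in $[\eta_p,g_p^2]$, it refines down to $\eta_p$ and then moves to $z_{p+1}$. If this move belongs to stage $i$ and the exponent drawn is less than $j_i$, the new mesh size lies in $[h_i,\alpha_i^2]\subseteq[\eta_{p+1},g_{p+1}^2]$.

Stage $i$ has $2N_i\le2\alpha_i/h_i\le2\tau^{j_i+1}/\alpha_i$ moves. By (3.5) and a union bound, the algorithm follows the entire staircase with probability at least $1-\epsilon$. At its limit, $f^\diamond(0;-e_1)=-1$.

The second example shows that the Dini conclusion requires an infinite mean.

*Example* 3.9. Let $Ew<\infty$. Choose $J\in\mathbb Z_+$ with $p=P(w\le J)>0$, and then $\epsilon\in(0,1/4]$ so small that

$$\log(2\tau)+(Ew)\log\tau+p^2\log(2\epsilon)<0.\tag{3.7}$$

Put $\Lambda=\tau^{J+2}/\epsilon$. On $\Omega=\mathbb R^3$ with the maximum norm, let

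$$f(y,s,z)=z+\max\{s,0\}+\min\{0,\ s+\Lambda|y|\},\qquad D_k=D=\{-e_2,\ e_2\pm e_1,\ e_2\pm e_3\}.$$

The mesh is $x_k+\Delta_k\mathbb Z^3$. Start at $(1,0,0)$ with $\Delta_0=1$, and poll completely. At a point $(y,0,z)$ with $y>0$ and mesh size $\Delta$, all poll values exceed $z-\Delta$, and none is below $z$ if $\Delta\le\Lambda y$. Use the following SEARCH.

- If $\Delta>\Lambda y$, try $(y',0,z-\Delta)$ with $y'=y+\Delta$. Call this an *outward* move.
- If $\Delta\le\epsilon y$, try $(y',0,z-\Delta)$ with $y'\in(y+\Delta\mathbb Z)\cap[\Delta,2\Delta)$. Call this an *inward* move.
- Otherwise try nothing, so that the mesh is refined.

Each SEARCH point becomes the next iterate, and there are infinitely many moves.

Let $b$ be the number (2.1) for a move. Both kinds of move satisfy $y'\le2\Delta\le2b$, so the next mesh size exceeds $\epsilon y'$. An inward move therefore always follows a refinement and has $\Delta>\epsilon y/\tau$. Its length lies in $[y/2,y)$, so that

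$$y/2\le b<\tau y,\qquad \epsilon b/\tau^2\le y'\le4\epsilon b.$$

An outward move immediately follows a coarsening and has $b=\Delta<y'$. In both cases $\tau^Jb\le\Lambda y'$. So whenever the exponent drawn is at most $J$, the next move is inward.

Let $b^{(m)}$ and $w^{(m)}$ belong to the $m$th move. The $w^{(m)}$ are independent copies of $w$. For $m\ge2$, let $\chi_m=1$ if both $w^{(m-1)}$ and $w^{(m)}$ are at most $J$, and let $\chi_m=0$ otherwise.

If move $m+1$ is outward, then $b^{(m+1)}=\tau^{w^{(m)}}b^{(m)}$. If it is inward, then $b^{(m+1)}\le2\tau b^{(m)}$. If $\chi_m=1$, moves $m$ and $m+1$ are both inward, and $b^{(m+1)}\le4\tau\epsilon b^{(m)}$. In all cases,

$$b^{(m+1)}\le2\tau^{1+w^{(m)}}(2\epsilon)^{\chi_m}\,b^{(m)}.$$

Apply the strong law of large numbers to the $w^{(m)}$, and to the $\chi_m$ with even and odd indices separately. By (3.7), $\limsup_mm^{-1}\log b^{(m)}<0$ almost surely. The iterates therefore converge, and since $y'\le2b$, their limit has the form $\hat x=(0,0,\hat z)$. There $f^+(\hat x;-e_2)=-1$, although $-e_2$ is polled at every iteration.

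*Remark.* Example 3.9 depends on using the same law throughout the run. The proofs through Theorem 3.7 remain valid if, at improving iterations, $b_k$ is replaced by a larger $\mathcal F_k$-measurable element of $\mathcal T$. Suppose this is done so that $\|x_{k+1}-x_k\|/b_k\to0$ along those iterations, however slowly. The bound $S_{k_m}$ in the proof of Theorem 3.6 then improves to $o(1)S_{k_m}$. The aperture is zero, and the Dini conclusion of Theorem 3.7 holds for every law satisfying A4.

### 3.4. Corollaries for unconstrained optimization.

The next result is the counterpart of [4, Theorem 3.9], which assumes strict differentiability. Here $f$ need not be Lipschitz, or even continuous at any point other than $\hat x$.

**THEOREM 3.10.** *Let A1, A3, and A4 hold with $\Omega=\mathbb R^n$. Almost surely, $\nabla f(\hat x)=0$ at every admissible limit $\hat x$ where $f$ is Fréchet differentiable.*

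*Proof.* Since $f$ is continuous at $\hat x$, Theorem 3.6 provides a nontangential subsequence. Expanding $f$ about $\hat x$ gives, along this subsequence and for $d\in D$,

$$f(x_k+\Delta_kd)-f(x_k)=\Delta_k\nabla f(\hat x)^Td+o(\|x_k-\hat x\|+\Delta_k)=\Delta_k\nabla f(\hat x)^Td+o(\Delta_k).\tag{3.8}$$

As $D$ is finite, some positive spanning set occurs as $D_k$ infinitely often in the subsequence. By (3.4) and (3.8), $\nabla f(\hat x)^Td\ge0$ for each of its members. Writing $-\nabla f(\hat x)$ as a nonnegative combination of them shows that the gradient is zero. ∎

By Example 3.8, Theorem 3.10 fails for every law that violates A4.

For a fixed $\tau$, say that the law of $w$ *guarantees* a generalized derivative if the following holds for every instance of the algorithm with $\Omega=\mathbb R^n$ and $D_k=D$ that satisfies A1 and A3. Almost surely, if the iterates converge to a point near which $f$ is Lipschitz, then the derivative is nonnegative there in all directions of $D$.

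**COROLLARY 3.11.** *A law guarantees the Michel–Penot derivative if and only if $\lambda>0$. If $\lim_j\tau^jP(w\ge j)$ exists in $[0,\infty]$, then the law guarantees the upper Dini derivative if and only if $Ew=\infty$.*

*Proof.* The first equivalence follows from Theorem 3.7 and Example 3.8. If the limit exists and $Ew=\sum_{j\ge1}P(w\ge j)$ is infinite, then $\lambda=\infty$, so Theorem 3.7 applies. Example 3.9 gives the converse. ∎

For laws such that this limit exists, the guarantees form the following hierarchy.

(i) If $\lambda=0$, the Clarke derivative is guaranteed, by Lemma 3.1 and the argument of [4, Theorem 3.7], but the Michel–Penot derivative is not. This covers bounded $w$ and the geometric laws $P(w\ge j)=q^j$ with $q<1/\tau$.

(ii) If $\lambda>0$ and $Ew<\infty$, the Michel–Penot derivative is guaranteed, but the upper Dini derivative is not. This covers the geometric laws with $1/\tau\le q<1$.

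(iii) If $Ew=\infty$, the upper Dini derivative is guaranteed. An example is $P(w\ge j)=1/(j+1)$.

The laws named in (ii) and (iii) also satisfy the probability condition in A5.

### 3.5. Results for linear constraints.

Let $T_\Omega(x)$ be the tangent cone to the polyhedron $\Omega$ at $x$. If $d\in T_\Omega(\hat x)$, then

$$x+td\in\Omega\quad\text{for all }x\in\Omega\text{ near }\hat x\text{ and all small }t>0.\tag{3.9}$$

Indeed, moving along $d$ does not reduce the slack of any inequality active at $\hat x$, and the other slacks are bounded away from zero near $\hat x$. In particular, when $D_k=D$, Theorem 3.7 applies to every $d\in D\cap T_\Omega(\hat x)$.

Following [4, 10], the sets $D_k$ *conform* to $\Omega$ if there is an $\epsilon>0$ such that, for every $k$ and every boundary point $y$ with $\|y-x_k\|<\epsilon$, some subset of $D_k$ generates $T_\Omega(y)$. The following is the counterpart of [4, Theorem 3.14].

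**THEOREM 3.12.** *Let A1–A4 hold and let the sets $D_k$ conform to $\Omega$. Almost surely, every admissible limit $\hat x$ at which $f$ is Fréchet differentiable satisfies $\nabla f(\hat x)^Td\ge0$ for all $d\in T_\Omega(\hat x)$, and so is a KKT point of (1.1).*

*Proof.* Take a nontangential subsequence at $\hat x$. For its large indices, a subset of $D_k$ generates $T_\Omega(\hat x)$. This follows from conformity if $\hat x$ is on the boundary, and from positive spanning otherwise. One such subset occurs infinitely often, and by (3.9) its members eventually give feasible poll points. By (3.4) and (3.8), they satisfy $\nabla f(\hat x)^Td\ge0$. Taking nonnegative combinations completes the proof. ∎

For nonsmooth $f$, a finite set $D$ can miss every descent direction. Mesh adaptive direct search [5] remedies this by letting the directions vary with the mesh size, and the same idea works here.

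Take $G$ to be the identity, and list the nonzero rational vectors of the unit ball as $v_1,v_2,\dots$. When $r\ge1$ is an odd multiple of $2^{i-1}$, let $D(\Delta_0\tau^{-r})$ be a positive spanning set of $n+1$ rational vectors in the unit ball that contains $v_i$. Use one fixed such set for $r\le0$, and put $D_k=D(\Delta_k)$.

**THEOREM 3.13.** *Let A1–A4 hold with these directions. Almost surely, every admissible limit $\hat x$ near which $f$ is Lipschitz satisfies*

$$f^\diamond(\hat x;d)\ge0\qquad\text{for all }d\in T_\Omega(\hat x).$$

*If $\lambda=\infty$ and $Ew=\infty$, the same holds with $f^+$ in place of $f^\diamond$.*

*Proof.* Let $v_i\in T_\Omega(\hat x)$, and let $t_m$ be as in Theorem 3.6. Any $2^i$ consecutive positive integers include an odd multiple of $2^{i-1}$. So there is a $j<2^i$ such that $v_i\in D(\tau^{-j}t_m)$ for infinitely many $m$.

The corresponding nontangential subsequence has aperture at most $\tau^j\gamma$. By (3.9), the direction $v_i$ gives a feasible poll point at infinitely many of its iterations. The proof of Theorem 3.7 now yields the asserted inequalities for $d=v_i$.

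By A2, the cone $T_\Omega(\hat x)$ has rational generators, so rational vectors are dense in it. Continuity and positive homogeneity in $d$ finish the proof. ∎

Besides using a smaller derivative than the stationarity theorems of [5, 6], this result makes no assumption about the density of directions along a particular subsequence. The polyhedron may also have empty interior, and the directions are chosen without knowledge of $A$.

## 4. Concluding remarks.

The strength of the optimality condition delivered by a pattern search depends on the law of the coarsening exponent. For convergent runs, the Michel–Penot derivative is reached exactly when the coarsening factor has a tail at least of order $1/s$, as the Cauchy distribution does. When $\tau^jP(w\ge j)$ has a limit, the Dini derivative is reached exactly when the exponent has infinite mean.

Three questions are not settled here. We do not know how far A5 can be relaxed for runs that do not converge. The Dini case is undecided for the irregular laws with $0<\lambda<\infty$ and $Ew=\infty$. Finally, Example 3.9 uses a SEARCH step, so it leaves open whether a law of finite mean can give the Dini conclusion when the SEARCH is empty. All our results are asymptotic, and we claim no bound on the number of evaluations.
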